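\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{theorem*}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\tup}[1]{\langle #1\rangle}
\newcommand{\kw}[1]{\mathbf{#1}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\real}{\kw{real}}
\newcommand{\num}{\kw{num}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Tan}{\mathcal{T}}
\newcommand{\Lang}{\mathsf{L}}
\newcommand{\pto}{\rightharpoonup}
\newcommand{\id}{\mathrm{id}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ev}{\mathrm{ev}}
\newcommand{\wk}{\mathrm{wk}}
\newcommand{\app}{\mathsf{app}}
\newcommand{\rel}[1]{\mathrel{#1}}
\DeclareMathOperator{\lin}{line}
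\DeclareMathOperator{\leaf}{leaf}
\DeclareMathOperator{\node}{node}
\DeclareMathOperator{\map}{map}
\DeclareMathOperator{\zip}{zip}
\DeclareMathOperator{\unzip}{unzip}

\title{Correctness of Forward-Mode Automatic Differentiation\\ at All Types for Smooth Recursive Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
V\'ak\'ar proved forward-mode automatic differentiation (AD) correct for a call-by-value language with recursive types, smooth partial operations, and a sign test that is undefined at zero. His theorem requires inputs and outputs of first-order type. We remove this requirement for the same language, macro and semantics. For every closed type, including recursive types of mixed variance, we identify the tangent bundle of its $\omega$-diffeological space with the denotation of another type. We then prove that the macro computes the tangent map of every program, through a retraction that depends only on the types. The retraction cannot be replaced by an isomorphism.

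Next, we show that the same model interprets a first-class derivative operator at all types. We eliminate this operator by a purely functional translation that generates no tags. For programs with first-order inputs and outputs, over a finite library of operations closed under differentiation, the translation preserves results and termination. Such programs may internally differentiate functions of any type, nested to a depth chosen at run time.
\end{abstract}

\section{Introduction}

Optimization and sensitivity analysis rely on automatic differentiation (AD), and the quantities they vary are not always vectors of numbers. A differential equation solver takes a vector field as input. A variational problem asks how a cost responds to a change of path. An on-line learner transforms one stream into another. In a functional language, these programs have types such as
\[
(\real\to\real)\to\real\to\real
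\qquad\text{and}\qquad
\kw{stream}\to\kw{stream},
\]
where $\kw{stream}=\mu\alpha.\,\kw 1\to\real\times\alpha$. They are usually recursive and may fail to terminate.

V\'ak\'ar \cite{vakar} gave such programs a semantics in $\omega$-diffeological spaces and defined a dual-numbers macro on all of them. His correctness theorem applies when the input and output types contain no arrow, so it covers neither type above. The same restriction appears in later theorems for Taylor expansions \cite{hsv22}, for polymorphism and reverse mode \cite{nv}, and for almost-everywhere correctness \cite{mp,pap}. One obstacle is to say what the derivative should be at the remaining types, a question raised by Huot, Staton and V\'ak\'ar \cite[Sec.~7.2]{hsv22}. In the presence of recursion, the closest answer we know is that of Di Gianantonio, Edalat and Gutin \cite{deg}. It covers simple types of order at most two.

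A related difficulty arises when differentiation is available inside the language. Manzyuk et al.\ \cite{confusion} showed that the usual tagging of perturbations gives wrong answers once the differentiated function returns a function. They proposed two repairs, whose general correctness they did not prove. The language $\lambda_S$ \cite{lambdas} has nested derivatives at all simple types, but its calculus has no recursion.

We treat both problems for the full language of \cite{vakar}.
\begin{itemize}
\item We compute the tangent bundle of every closed type (Theorem~\ref{thm:tangent}).
\item We prove the unmodified macro correct between arbitrary closed types, through a type-indexed retraction (Theorem~\ref{thm:main}). At first-order types this is the theorem of \cite{vakar}.
\item We add a derivative operator at all types and compile it away. The compilation is correct for programs with first-order inputs and outputs, over a finite library closed under differentiation (Theorem~\ref{thm:nested}).
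\end{itemize}
As in \cite{vakar}, operations are smooth on open domains and conditionals are undefined on their boundary. Our results are denotational and make no claim about cost.

\section{Key Ideas}

The macro $\D$ sends $\real$ to $\real\times\real$ and $\sigma\to\tau$ to $\D\sigma\to\D\tau$. On the geometric side, every $\omega$-diffeological space $X$ has a set $\Tan X$ of tangent vectors, defined as for manifolds: two curves are identified when no real-valued function distinguishes them to first order. This definition mentions neither syntax nor AD, and we take it as the specification.

To compare the two, we use a second translation $T$ on types, with $T\real=\real\times\real$ and $T(\sigma\to\tau)=\sigma\to T\tau$.

\begin{theorem*}[Tangent bundles, Thm.~\ref{thm:tangent}]
For every closed type $\tau$, taking velocities gives a bijection $\Tan\sem\tau\cong\sem{T\tau}$. The derivative $\Tan f(\xi)$ is smooth and $\omega$-continuous jointly in $f$ and $\xi$.
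\end{theorem*}

For the proof, we split an element of $\sem\tau$ into a \emph{shape} and \emph{labels}. The shape records which sequences of destructors succeed on it. The labels are the real numbers that these sequences reach. Along a curve both can change; for example, the domain of a partial function can move. We must show that the motion of the shape contributes nothing to any derivative. To do so, we intersect the shapes met along a segment of the curve and apply Hadamard's lemma on the intersection. This yields a two-parameter family lying \emph{below} the curve in the order. Real-valued maps are monotone and $\RR$ is discretely ordered, so that is enough.

The type $\D\tau$ has many elements that are not tangent vectors. We define maps $e_\tau:\sem{T\tau}\to\sem{\D\tau}$ and $p_\tau:\sem{\D\tau}\to\sem{T\tau}$ by simultaneous recursion. Here and below, $f;g$ means ``first $f$, then $g$''.

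\begin{theorem*}[Correctness at all types, Thm.~\ref{thm:main}]
We have $e_\tau;p_\tau=\id$. For every computation $\Gamma\vdash t:\tau$ between closed types, the following partial maps are equal:
\[
e_\Gamma;\sem{\D t};p_\tau=\Tan\sem t .
\]
\end{theorem*}

For instance, a tangent vector at $f:\RR\pto\RR$ is a smooth function $h$ with the same domain. The map $e$ presents it to the differentiated program as
\[
(a,a')\mapsto\bigl(f(a),\,h(a)+f'(a)\,a'\bigr).
\]
The theorem applies to all tangent vectors, whether or not a program defines them.

By the first theorem, $\Tan f(\xi)$ can also serve as the meaning of a new construct $\kw{diff}(f,\xi)$. To implement it, we represent numbers by binary trees, with one level for each active perturbation. The difficulty is that a closure can be called under perturbations other than those under which it was built. We therefore pass each function an extra argument, which converts numbers from the old perturbations to the new ones. A single construction of logical relations proves both this translation and $\D$ correct.

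\section{A Language with Recursion and Its AD Translation}\label{sec:language}

\subsection{The language}

We write $\Lang$ for the fine-grain call-by-value language of \cite{vakar}. Its types, values and computations are
\begin{align*}
\sigma,\tau::={}&\real\mid\kw0\mid\kw1\mid\sigma+\tau\mid\sigma\times\tau\mid\sigma\to\tau\mid\alpha\mid\mu\alpha.\tau\\
v::={}&x\mid\underline c\mid\tup{}\mid\tup{v,v'}\mid\kw{inl}\,v\mid\kw{inr}\,v\mid\kw{roll}\,v\mid\lambda x.t\mid\kw{rec}\,f.\lambda x.t\\
t::={}&\kw{return}\,v\mid t\ \kw{to}\ x.\,t'\mid\op(v_1,\dots,v_r)\mid\kw{sign}\,v\mid v\,v'\mid\kw{case}\ v\ \kw{of}\ \{\cdots\},
\end{align*}
with the standard typing rules and a match for each of $\kw0,\kw1,+,\times,\mu$. Term recursion and iteration are derived forms in \cite{vakar}. For convenience we also include $\kw{rec}$ as a primitive. Terms are explicitly typed, types are closed unless stated otherwise, and we identify a context with the product of its types. A type is \emph{first-order} if it contains no arrow.

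There is a constant $\underline c$ for each $c\in\RR$. Each operation denotes a smooth function on an open subset of $\RR^r$, and the operations include $+$, $-$ and $*$. For each operation we are given computations $\partial_i\op$. We assume that, on the domain of $\sem\op$, they are defined and equal its partial derivatives. The test $\kw{sign}$ has result type $\kw1+\kw1$ and is undefined exactly at $0$.

\subsection{The macro}

The macro has $\D\real=\real\times\real$ and $\D\underline c=\tup{\underline c,\underline0}$. It applies $\kw{sign}$ to the first component of a pair. It translates $\op$ to the computation
\[
\tup{x_1,x_1'},\dots,\tup{x_r,x_r'}\ \mapsto\ \Bigl\langle\op(\vec x),\ \sum\nolimits_i x_i'*\partial_i\op(\vec x)\Bigr\rangle,
\]
and it commutes with all other type and term formers. As in this formula, we leave the sequencing of nested computations implicit.

\subsection{Tangent types}

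Choose a fresh variable $\dot\alpha$ for each type variable $\alpha$. We let $T$ commute with $\kw0,\kw1,+,\times$ and put
\[
T\real=\real\times\real,\quad
T(\sigma\to\tau)=\sigma\to T\tau,\quad
T\alpha=\dot\alpha,\quad
T(\mu\alpha.\tau)=\mu\dot\alpha.\,(T\tau)[\mu\alpha.\tau/\alpha].
\]
For closed $\rho$, induction on the open type $\tau$ gives $T(\tau[\rho/\alpha])=(T\tau)[\rho/\alpha,T\rho/\dot\alpha]$. Hence $T(\mu\alpha.\tau)$ unfolds to $T(\tau[\mu\alpha.\tau/\alpha])$. On first-order types, $T$ and $\D$ agree.

\section{Coordinates for the Denotational Semantics}

\subsection{Preliminaries}

\paragraph{Spaces.}
A \emph{space} is an $\omega$-diffeological space \cite[Sec.~8]{vakar}. This is an $\omega$-cpo $X$ with a set of \emph{plots} $U\to X$ for each open subset $U$ of a Euclidean space. Plots include the constant functions. They are closed under smooth reparametrization, gluing along open covers, and pointwise least upper bounds (lubs) of $\omega$-chains. A \emph{map} is an $\omega$-continuous function that preserves plots. Euclidean open sets carry their smooth plots and the discrete order. Thus a function into $\RR$ is a map exactly when it is smooth along plots and takes equal values on comparable elements.

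A subset is \emph{open} if it is upward closed, it is inaccessible by lubs of $\omega$-chains, and its preimage under each plot is open. A \emph{partial map} $X\pto Y$ is a map on an open subspace of $X$. Chains of partial maps have pointwise lubs, and composition preserves them. We write $\bot$ for ``undefined''. Application and constructors are strict, and an equation asserts in particular that its two sides are defined together.

\paragraph{Semantics.}
We use the following facts about the interpretation in \cite[Sec.~8]{vakar}.
\begin{itemize}
\item Values denote maps and computations denote partial maps. We have $\sem\real=\RR$, and sums and products are the categorical ones. First-order types denote discretely ordered manifolds.
\item $\sem{\sigma\to\tau}$ consists of the partial maps $\sem\sigma\pto\sem\tau$, ordered pointwise. Currying identifies maps $P\to\sem{\sigma\to\tau}$ with partial maps $P\times\sem\sigma\pto\sem\tau$.
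\item $\kw{roll}$ denotes an isomorphism $\sem{\tau[\mu\alpha.\tau/\alpha]}\cong\sem{\mu\alpha.\tau}$.
\item An open type $\tau$ denotes a locally continuous functor of mixed variance on partial maps. Write $\tau(\vec h)$ for its action on partial endomaps $\vec h$, used in both variances. Recursive types are minimal invariants \cite{pitts}: $(\mu\beta.\tau)(\vec h)$ is the least $k$ with $k=\kw{roll}^{-1};\tau(\vec h,k);\kw{roll}$.
\end{itemize}
We interpret $\kw{rec}$ by least fixed points.

\subsection{Truncations}

Unfolding can enlarge a type, so we need a substitute for induction on types. A family of partial maps $h^j_\tau$, for $j\in\mathbb N$, has the \emph{structural clauses} if $h^0=\bot$, if $h^{j+1}$ is the identity at $\kw0$ and $\kw1$, and if
\[
h^{j+1}\tup{x,y}=\tup{h^jx,h^jy},\qquad
h^{j+1}(C\,x)=C(h^jx)\quad\text{for }C\in\{\kw{inl},\kw{inr},\kw{roll}\}.
\]
To define such a family, it remains to give clauses at $\real$ and at function types. We define $\pi^j_\tau,\kappa^j_\tau:\sem\tau\pto\sem\tau$ in this way, with $\pi^{j+1}_\real=\kappa^{j+1}_\real=\id$ and
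\[
\pi^{j+1}_{\sigma\to\tau}(f)=\pi^j_\sigma;f;\pi^j_\tau,\qquad
\kappa^{j+1}_{\sigma\to\tau}(f)=f;\kappa^j_\tau .
\]

\begin{lemma}\label{lem:trunc}
Both families increase with $j$, and $\bigvee_j\pi^j_\tau=\bigvee_j\kappa^j_\tau=\id$.
\end{lemma}
\begin{proof}
Induction on $j$ shows that both increase and that $\pi^j\le\kappa^j\le\id$. By continuity, $\pi=\bigvee_j\pi^j$ satisfies the defining clauses with the indices erased.

Let $\tau$ be open, let $\vec\sigma$ be closed, and let $h_i\le\pi_{\sigma_i}$. We claim that $\tau(\vec h)\le\pi_{\tau[\vec\sigma/\vec\alpha]}$, by induction on $\tau$. All cases except $\mu\beta.\tau'$ are read off from the clauses. In that case put $\rho=(\mu\beta.\tau')[\vec\sigma/\vec\alpha]$. If $k\le\pi_\rho$, the hypothesis for $\tau'$ gives $\kw{roll}^{-1};\tau'(\vec h,k);\kw{roll}\le\pi_\rho$. So all Kleene approximants of the least fixed point lie below $\pi_\rho$, which proves the claim. For closed $\tau$, the claim says $\id\le\pi_\tau$.
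\end{proof}

The \emph{rank} of $x\in\sem\tau$ is the least $j$ for which $\pi^jx$ is defined. The components of a pair, an injection or a rolled value have smaller rank than that value.

\subsection{Shapes and labels}

The \emph{steps} from a type are its destructors:
\begin{itemize}
\item $\mathsf{fst}$ and $\mathsf{snd}$, from a product to its factors;
\item $\mathsf{outl}$ and $\mathsf{outr}$, the partial inverses of the injections, from a sum to its summands;
\item $\mathsf{unroll}$, from a recursive type to its unfolding;
\item $\app$, from $\sigma\to\tau$ to $\tau$, which takes an argument in $\sem\sigma$.
\end{itemize}
A \emph{path} $w$ from $\tau$ to $\tau'$ is a finite composable word of steps. It is \emph{real} if $\tau'=\real$. Let $A_w$ be the product of the argument spaces of its $\app$ steps. Following the path is a partial map $\sem\tau\times A_w\pto\sem{\tau'}$, which we write $(x,a)\mapsto x\cdot w(a)$.

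\begin{definition}
A \emph{shape} for $\tau$ over a space $P$ is a family of open sets $O_w\subseteq P\times A_w$, indexed by the paths from $\tau$. We require $O_\emptyset=P$ for the empty path, and the following for each path $w$ with target $\tau'$.
\begin{enumerate}
\item[(S1)] If $\tau'$ is a product or a recursive type, then $O_{wc}=O_w$ for each step $c$ from $\tau'$.
\item[(S2)] If $\tau'$ is a sum, then $O_w$ is the disjoint union of $O_{w\,\mathsf{outl}}$ and $O_{w\,\mathsf{outr}}$. If $\tau'=\kw0$, then $O_w$ is empty.
\item[(S3)] If $\tau'=\sigma\to\sigma'$, then $O_{w\,\app}\subseteq O_w\times\sem\sigma$.
\item[(S4)] Each point of $O_w$ lies in $O_{ww'}$ for only finitely many $\app$-free words $w'$.
\end{enumerate}
A \emph{labelling} assigns a map $\ell_w:O_w\to\RR$ to each real path $w$.
\end{definition}

Given a map $g:P\to\sem\tau$, let $O_w(g)$ be the domain of $(z,a)\mapsto g(z)\cdot w(a)$. For real $w$, let $\ell_w(g)$ be this partial map. We obtain a labelled shape; (S4) holds because steps other than $\app$ lower the rank.

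\begin{proposition}[Coordinates]\label{prop:coord}
This assignment is a bijection from maps $P\to\sem\tau$ to labelled shapes for $\tau$ over $P$. Moreover, $g\le g'$ if and only if $O_w(g)\subseteq O_w(g')$ for all $w$ and $\ell_w(g')$ extends $\ell_w(g)$ for all real $w$.
\end{proposition}
\begin{proof}
If $g\le g'$, the inclusions follow from monotonicity. The converse can be checked on points $x,x'$. Assuming the inclusions, we show $\kappa^jx\le x'$ by induction on $j$, for all types together. At $\real$, the labels give $x=x'$. At products, sums and recursive types, $x$ and $x'$ have the same outer constructor, and the hypothesis applies to their components. At a function type, whenever $x(a)$ is defined, so is $x'(a)$, and the hypothesis gives $\kappa^{j-1}(x(a))\le x'(a)$. Lemma~\ref{lem:trunc} now gives $x\le x'$. Injectivity follows.

For surjectivity, observe that a labelled shape and a step $c$ from $\tau$ determine a labelled shape $(O_{cw},\ell_{cw})_w$ over the space $O_c$. We define partial maps $g^j:P\pto\sem\tau$ for all labelled shapes together, and write $g^j_c$ for those belonging to the derived shape. Put $g^0=\bot$, and let $g^{j+1}$ be
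\begin{itemize}
\item $\ell_\emptyset$ at $\real$, and the unique map at $\kw1$ and at $\kw0$ (where $P$ is empty);
\item $\tup{g^j_{\mathsf{fst}},g^j_{\mathsf{snd}}}$ at a product, and $g^j_{\mathsf{unroll}};\kw{roll}$ at a recursive type;
\item $g^j_{\mathsf{outl}};\kw{inl}$ on $O_{\mathsf{outl}}$ and $g^j_{\mathsf{outr}};\kw{inr}$ on $O_{\mathsf{outr}}$, at a sum;
\item the currying of $g^j_\app$, viewed as a partial map on $P\times\sem\sigma$, at $\sigma\to\sigma'$.
\end{itemize}
These partial maps form a chain. Its lub $g$ satisfies the same equations without indices. The value $g^j(z)$ is defined once $j$ exceeds the length of every $\app$-free $w$ with $z\in O_w$. So $g$ is total by (S4). Induction on the length of $w$, using the equations, gives $O_w(g)=O_w$ and $\ell_w(g)=\ell_w$.
\end{proof}

Every path from $\tau$ is also a path from $T\tau$, with the same argument space. The only other paths from $T\tau$ are $w\,\mathsf{fst}$ and $w\,\mathsf{snd}$, where $w$ is a real path from $\tau$. Therefore \emph{a map $P\to\sem{T\tau}$ is the same as a shape for $\tau$ over $P$ with labels in $\RR^2$}.

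\section{Tangent Bundles at All Types}

\subsection{Preliminaries}

\paragraph{Tangent vectors.}
A \emph{curve} in a space $X$ is a partial map $\gamma:\RR\pto X$ defined at $0$. We write $\gamma\sim\delta$ if $\gamma(0)=\delta(0)$ and $(\gamma;h)'(0)=(\delta;h)'(0)$ for every partial map $h:X\pto\RR$ defined at that point. Let $\Tan X$ be the set of equivalence classes. A partial map $f:X\pto Y$ has the derivative $\Tan f[\gamma]=[\gamma;f]$, defined when $f(\gamma(0))$ is.

On manifolds, these are the usual tangent bundle and derivative. The tests $h$ must be allowed to be partial, because a total map from a function type to $\RR$ is constant.

\subsection{Lines and velocities}

Proposition~\ref{prop:coord} lets us define maps by keeping a shape and changing its labels. Replacing each label $(\ell,\ell')$ by $\ell+s\ell'$ gives a map
\[
\lin:\sem{T\tau}\times\RR\to\sem\tau,\qquad(\xi,s)\mapsto\lin(\xi,s).
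\]
We call $\lin(\xi,0)$ the \emph{base point} of $\xi$. The elements with a given base point form a vector space under pointwise operations on their second labels.

Next, let $g:P\times\RR\pto\sem\tau$ be a partial map with labels $\ell_w(z,s,a)$. Its \emph{velocity} $\partial g:P\pto\sem{T\tau}$ has the domain and shape of $g(-,0)$, and the labels
\[
\bigl(\ell_w(z,0,a),\ \nabla_s\ell_w(z,0,a)\bigr),
\]
where $\nabla_s$ is the ordinary derivative in $s$. We check that the second label is a map. Along a plot $u\mapsto(z(u),a(u))$, it is a partial derivative of the smooth function $\ell_w(z(u),s,a(u))$, whose domain is open. If $(z,a)\le(z',a')$, then $\ell_w(z',-,a')$ extends $\ell_w(z,-,a)$, so their derivatives at $0$ agree. Hence $\partial g$ is a partial map.

When $P$ is a point, we obtain the velocity $\partial\gamma\in\sem{T\tau}$ of a curve. In general, $(\partial g)(z)$ is the velocity of $g(z,-)$ and depends only on its germ at $0$. Comparing coordinates shows that $\partial$ commutes with all constructors and with all steps other than $\app$. It also shows that
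\begin{equation}\label{eq:velocity}
(\partial\gamma)(x)=\partial[s\mapsto\gamma(s)(x)]\ \text{ at function types},\qquad
\partial[s\mapsto\lin(\xi,s)]=\xi .
\end{equation}
We write $0_x$ for the velocity of the constant curve at $x$. The assignment $x\mapsto0_x$ is a map.

\subsection{The tangent bundle of a type}

\begin{lemma}[Ordered Hadamard lemma]\label{lem:hadamard}
Let $\gamma:I\to\sem\tau$ be a plot on an open interval containing $0$. There is a plot $K:\RR\times I\to\sem\tau$ such that, for all $s\in\RR$ and $r\in I$,
\[
K(r,r)\le\gamma(r),\qquad K(0,r)\le\gamma(0),\qquad K(s,0)=\lin(\partial\gamma,s).
\]
\end{lemma}
\begin{proof}
Let $(O_w,\ell_w)$ be the coordinates of $\gamma$. Put
\[
O'_w=\{(r,a)\in I\times A_w\mid(\theta r,a)\in O_w\text{ for all }\theta\in[0,1]\}.
\]
This set is upward closed. Its preimage under a plot is open by the tube lemma. Suppose that $(r,\bigvee_ia_i)\in O'_w$ for a chain $(a_i)$. The sets $\{\theta\mid(\theta r,a_i)\in O_w\}$ form an increasing open cover of $[0,1]$, so one of them is the whole interval. Thus $(r,a_i)\in O'_w$ for some $i$, and $O'_w$ is open.

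The family $O'$ has $O'_\emptyset=I$, and it inherits (S1), (S3), (S4) and the condition at $\kw0$ from $O$. If $w$ ends at a sum and $(r,a)\in O'_w$, then $O_{w\,\mathsf{outl}}$ and $O_{w\,\mathsf{outr}}$ partition the parameters $\theta\in[0,1]$ into two open sets. By connectedness, one of these is the whole interval. This proves (S2), so $O'$ is a shape.

For real $w$, define on $O'_w$
\[
h_w(r,a)=\int_0^1(\nabla_1\ell_w)(\theta r,a)\,d\theta ,
\]
where $\nabla_1$ differentiates the real argument. Differentiation under the integral sign shows that $h_w$ is smooth along plots. It agrees on comparable elements because the integrand does. So it is a map.

Let $K$ have the shape $\RR\times O'_w$ and the labels $\ell_w(0,a)+s\,h_w(r,a)$. We have $O'_w\subseteq O_w$ and $\ell_w(0,a)+r\,h_w(r,a)=\ell_w(r,a)$, which gives the first inequality by Proposition~\ref{prop:coord}. The second holds because $(r,a)\in O'_w$ implies $(0,a)\in O_w$. At $r=0$, the shapes $O'$ and $O$ coincide and $h_w=\nabla_1\ell_w$, which gives the equality.
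\end{proof}

\begin{theorem}[Tangent bundles]\label{thm:tangent}
For every closed type $\tau$, the assignment $[\gamma]\mapsto\partial\gamma$ is a bijection $\Tan\sem\tau\to\sem{T\tau}$. Under these bijections, $(f,\xi)\mapsto\Tan f(\xi)$ is a partial map
\[
\sem{\sigma\to\tau}\times\sem{T\sigma}\pto\sem{T\tau}.
\]
It is defined exactly when $f$ is defined at the base point of $\xi$, and it is linear in $\xi$ over each such point.
\end{theorem}
\begin{proof}
Suppose $\gamma\sim\delta$. Their velocities have the same shape and first labels, since $\gamma(0)=\delta(0)$. The tests $x\mapsto x\cdot w(a)$ show that their second labels agree. So the assignment is well defined. It is surjective by \eqref{eq:velocity}.

For injectivity, it suffices to show $\gamma\sim\lin(\partial\gamma,-)$. Restrict $\gamma$ to an interval and take $K$ from Lemma~\ref{lem:hadamard}. Let $h$ be a test defined at $\gamma(0)=K(0,0)$. Then $k=K;h$ is defined and smooth near the origin. Since $h$ is monotone, for small $r$ we have
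\[
k(r,r)=h(\gamma(r)),\qquad k(0,r)=h(\gamma(0)).
\]
The second equation gives $\nabla_2k(0,0)=0$. The first then gives $(\gamma;h)'(0)=\nabla_1k(0,0)$, which is the derivative of $h$ along $\lin(\partial\gamma,-)$.

Under the bijections, $\Tan f(\xi)=\partial[s\mapsto f(\lin(\xi,s))]$. This is the velocity of a partial map in $(f,\xi,s)$, so it is a partial map with the stated domain. For linearity, let $\xi$ and $\xi'$ have the same base point, with labels $(\ell_w,m_w)$ and $(\ell_w,m'_w)$. Let $q(s,r)$ be the plot with their shape and the labels $\ell_w+sm_w+rm'_w$. Then $\lin(b\xi+b'\xi',s)=q(bs,b's)$. Each label of $q;f$ that is defined at the origin is smooth near it, so its derivative in the direction $(b,b')$ is linear in $(b,b')$.
\end{proof}

From now on we identify $\Tan\sem\tau$ with $\sem{T\tau}$. Thus
\begin{equation}\label{eq:chain}
\Tan f(\partial g)=\partial(g;f).
\end{equation}
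Since $\Tan f$ is $\omega$-continuous in $f$, Lemma~\ref{lem:trunc} shows that the following lubs of chains agree:
\begin{equation}\label{eq:limit}
\bigvee\nolimits_j\partial(g;\pi^j)=\bigvee\nolimits_j\partial(g;\kappa^j)=\partial g .
\end{equation}
Appendix~\ref{app:internal} shows that the internal tangent spaces of diffeology, which are defined without the order, give the same vector spaces.

\section{Logical Relations and Correct AD at All Types}

\subsection{Relations for recursive types}

We relate values of a translated program to smooth families of values of the original, following the approach of \cite{hsv20,vakar}. We need two such relations, so we construct them together.

\begin{definition}
An \emph{encoding} consists of the following data.
\begin{itemize}
\item A type translation $(-)^\sharp$ that fixes variables and commutes with $\kw0,\kw1,+,\times,\mu$. The type $\real^\sharp$ is closed and first-order, and $(\sigma\to\tau)^\sharp=H\times\sigma^\sharp\to\tau^\sharp$ for a fixed closed type $H$.
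\item A set of natural numbers, called \emph{worlds}.
\item For each world $n$, a relation $a\rhd_ng$ between elements $a\in\sem{\real^\sharp}$ and germs $g$ of smooth real functions at $0\in\RR^n$.
\item For worlds $n$ and $m$, a set of \emph{transitions} $(k,\phi):n\to m$. Here $k\in\sem H$, and $\phi:\RR^m\to\RR^n$ is smooth with $\phi(0)=0$.
\end{itemize}
We also allow $H$ to be absent, in which case $k$ is omitted throughout.
\end{definition}

An \emph{$n$-probe} in $\tau$ is a partial map $\RR^n\pto\sem\tau$. Consider families of relations $S^n_\tau$ between $\sem{\tau^\sharp}\cup\{\bot\}$ and $n$-probes in $\tau$. We call such a family \emph{admissible} if
\begin{enumerate}
\item[(A1)] whenever $d=\bot$ or $\gamma(0)=\bot$, we have $d\rel S\gamma$ exactly when both are $\bot$;
\item[(A2)] each relation is closed under lubs of $\omega$-chains of pairs;
\item[(A3)] whether $d\rel S\gamma$ holds depends only on $d$ and the germ of $\gamma$ at $0$.
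\end{enumerate}

\begin{proposition}\label{prop:relation}
Each encoding has an admissible family $R$ with the following property. When $d$ and $\gamma(0)$ are defined, $d\rel{R^n_\tau}\gamma$ is equivalent to:
\begin{itemize}
\item $d\rhd_n\gamma$, if $\tau=\real$;
\item $d\cdot c\rel{R^n}\gamma\cdot c$ for every step $c$ from $\tau$, if $\tau$ is $\kw0$, $\kw1$, a product, a sum or a recursive type;
\item $d\tup{k,d'}\rel{R^m_{\sigma'}}[u\mapsto\gamma(\phi u)(\delta u)]$ for all $(k,\phi):n\to m$ and all $d'\rel{R^m_\sigma}\delta$, if $\tau=\sigma\to\sigma'$.
\end{itemize}
Moreover, applying the same constructor to both sides preserves $R$.
\end{proposition}
\begin{proof}
We use the method of Pitts \cite{pitts}. There is a largest admissible family, and nonempty intersections of admissible families are admissible. So they form a complete lattice $\mathcal A$. Let $\Phi(S,S')$ be the family defined by (A1) and the three clauses, with $S$ in the hypothesis $d'\rel R\delta$ and $S'$ elsewhere. It satisfies (A2) because destructors and application are continuous, and because at $\real$ both $d$ and the germ are constant along a chain once they are defined. It satisfies (A3) because each $\phi$ is continuous and fixes $0$.

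The operator $\Phi$ is antitone in $S$ and monotone in $S'$. By the Knaster--Tarski theorem on $\mathcal A^{\mathrm{op}}\times\mathcal A$, there is a least solution of
\[
S^-=\Phi(S^+,S^-),\qquad S^+=\Phi(S^-,S^+).
\]
The swapped pair is also a solution, so $S^+\subseteq S^-$.

Constructors preserve $S^+$. For pairing, either both sides are undefined, or the projections of $\tup{\gamma_1,\gamma_2}$ have the germs of $\gamma_1$ and $\gamma_2$. For the other constructors this is immediate from the clauses and (A1).

For the inclusion $S^-\subseteq S^+$, define $\hat\pi^j_\tau:\sem{\tau^\sharp}\pto\sem{\tau^\sharp}$ by the structural clauses for $\tau$, together with
\[
\hat\pi^{j+1}_\real=\id,\qquad
(\hat\pi^{j+1}F)\tup{k,d'}=\hat\pi^j\bigl(F\tup{k,\hat\pi^jd'}\bigr).
\]
By induction, these form a chain with $\pi^j_{\tau^\sharp}\le\hat\pi^j_\tau\le\id$, so their lub is $\id$. We show by induction on $j$, for all types and worlds, that
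\[
d\rel{S^-}\gamma\quad\text{implies}\quad\hat\pi^jd\rel{S^+}(\gamma;\pi^j).
\]
The case $j=0$ and the case $d=\bot$ follow from (A1). For the step from $j$ to $j+1$, the types $\real$, $\kw0$ and $\kw1$ are immediate. At a product, sum or recursive type, $d$ and the germ of $\gamma$ are built by the same constructor from $S^-$-related components. We apply the hypothesis to these components and reapply the constructor.

At a function type, take a transition $(k,\phi)$ and $d'\rel{S^-}\delta$. The hypothesis gives $\hat\pi^jd'\rel{S^+}(\delta;\pi^j)$. Since $S^-=\Phi(S^+,S^-)$, we obtain
\[
d\tup{k,\hat\pi^jd'}\rel{S^-}[u\mapsto\gamma(\phi u)(\pi^j(\delta u))].
\]
A second use of the hypothesis gives the function clause of $\Phi(S^-,S^+)$, which completes the induction. Now (A2) and Lemma~\ref{lem:trunc} give $S^-\subseteq S^+$. Take $R=S^+=S^-$.
\end{proof}

We say that partial maps $F:\sem{\Gamma^\sharp}\pto\sem{\tau^\sharp}$ and $f:\sem\Gamma\pto\sem\tau$ are \emph{related} if $d\rel{R^n_\Gamma}\gamma$ implies $F(d)\rel{R^n_\tau}(\gamma;f)$, in every world $n$.

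\begin{lemma}\label{lem:structural}
Related pairs include the identities and projections. They are closed under composition, constructors, matches and lubs of chains. They are also closed under taking least fixed points of total maps in a variable of function type.
\end{lemma}
\begin{proof}
Identities and composition are immediate. Projections and constructors are covered by Proposition~\ref{prop:relation}, and lubs by (A2). In a match on a defined $d\rel R\gamma$, the probe $\gamma$ has the same outer constructor as $d$ near $0$, and the components are related. Both sides therefore enter the same branch with related environments, and (A3) finishes the case. Finally, the nowhere-defined function is related to the constant probe at the nowhere-defined function. Hence corresponding Kleene approximants are related, and so are their lubs.
\end{proof}

\subsection{Correctness of forward AD}

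In this subsection we use the encoding $\D$, with $H$ absent. The only world is $1$ and the only transition is the identity. We let $(a,a')\rhd_1g$ mean that $a=g(0)$ and $a'=g'(0)$.

\begin{lemma}\label{lem:fundamental}
For every value or computation $t$ of $\Lang$, the denotations $\sem{\D t}$ and $\sem t$ are related.
\end{lemma}
\begin{proof}
We use induction on typing. Constants have derivative zero. Operations are covered by the chain rule and the assumption on $\partial_i\op$. For $\kw{sign}$, both sides are undefined if $g(0)=0$. Otherwise $g$ has the sign of $g(0)$ near $0$. Abstraction and application are the two directions of the function clause. Lemma~\ref{lem:structural} covers the remaining rules.
\end{proof}

At higher types, this lemma does not yet say anything about $\Tan\sem t$. We still need to know that every curve has a related value, and that such a value determines the velocity of the curve.

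Let $\ev:\sem{(\sigma\to\tau)\times\sigma}\pto\sem\tau$ be evaluation. Define $e^j_\tau:\sem{T\tau}\pto\sem{\D\tau}$ and $p^j_\tau:\sem{\D\tau}\pto\sem{T\tau}$ by the structural clauses for $\tau$, by $e^{j+1}_\real=p^{j+1}_\real=\id$, and by
\begin{align*}
e^{j+1}_{\sigma\to\tau}(\xi)(d)&=e^j_\tau\bigl(\Tan\ev\tup{\xi,\,p^j_\sigma d}\bigr),\\
p^{j+1}_{\sigma\to\tau}(F)(x)&=p^j_\tau\bigl(F(e^j_\sigma0_x)\bigr).
\end{align*}
These are partial maps by Theorem~\ref{thm:tangent}, and they increase with $j$. Let $e_\tau$ and $p_\tau$ be their lubs, which satisfy the clauses without indices. Both are total, by induction on the rank of the argument. The same induction shows that both are identities at first-order types.

\begin{lemma}\label{lem:reify}
For every curve $\gamma$ in $\sem\tau$, we have $e_\tau(\partial\gamma)\rel R\gamma$. Conversely, $d\rel R\gamma$ implies $p_\tau d=\partial\gamma$.
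\end{lemma}
\begin{proof}
We prove the following by simultaneous induction on $j$, for all types and all $1$-probes:
\[
(\mathrm E_j)\quad e^j(\partial\gamma)\rel R(\gamma;\pi^j),
\qquad\qquad
(\mathrm P_j)\quad d\rel R\gamma\ \text{ implies }\ p^jd=\partial(\gamma;\pi^j).
\]
If $j=0$ or $\gamma(0)=\bot$, everything is undefined and (A1) applies. At $\real$, $\kw0$ and $\kw1$, the statements hold by definition. At products, sums and recursive types, they follow from the hypothesis for the components, because constructors preserve $R$ and commute with $\partial$. So let $\gamma$ be a curve at a function type.

For $(\mathrm E_{j+1})$, take $d\rel R\delta$ and put $\eta(s)=\gamma(s)(\pi^j(\delta s))$. By $(\mathrm P_j)$ and \eqref{eq:chain},
\[
\Tan\ev\tup{\partial\gamma,\,p^jd}=\Tan\ev\tup{\partial\gamma,\,\partial(\delta;\pi^j)}=\partial\eta .
\]
Hence $e^{j+1}(\partial\gamma)(d)=e^j(\partial\eta)$. By $(\mathrm E_j)$, this is related to $\eta;\pi^j$, which is the probe $s\mapsto\pi^{j+1}(\gamma s)(\delta s)$. This is the function clause that we need.

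For $(\mathrm P_{j+1})$, let $F\rel R\gamma$ and fix an argument $x$. By $(\mathrm E_j)$, the value $e^j0_x$ is related to the constant probe $\pi^jx$. Hence $F(e^j0_x)\rel R[s\mapsto\gamma(s)(\pi^jx)]$. Now $(\mathrm P_j)$ and \eqref{eq:velocity} give
\[
p^{j+1}(F)(x)=\partial\bigl[s\mapsto\pi^j(\gamma(s)(\pi^jx))\bigr]=\partial(\gamma;\pi^{j+1})(x).
\]

Finally, take lubs over $j$. For $(\mathrm E_j)$ use (A2) and Lemma~\ref{lem:trunc}, and for $(\mathrm P_j)$ use \eqref{eq:limit}.
\end{proof}

Call $d\in\sem{\D\tau}$ \emph{valid} if it is related to some curve.

\begin{theorem}[Correctness of $\D$ at all types]\label{thm:main}
For every closed type $\tau$, all values of $e_\tau$ are valid, and $e_\tau;p_\tau=\id$. Let $\Gamma\vdash t:\tau$ be any computation of $\Lang$ between closed types, and let $d\in\sem{\D\Gamma}$ be valid. Then $\sem{\D t}(d)$ is defined exactly when $\sem t$ is defined at the base point of $p_\Gamma d$. In that case it is valid, and
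\[
p_\tau\bigl(\sem{\D t}(d)\bigr)=\Tan\sem t\,(p_\Gamma d).
\]
In particular, $e_\Gamma;\sem{\D t};p_\tau=\Tan\sem t$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:reify} to the curve $\lin(\xi,-)$. It shows that $e_\tau\xi$ is valid and that $p_\tau(e_\tau\xi)=\xi$.

Now let $d\rel R\gamma$ for a curve $\gamma$. Then $p_\Gamma d=\partial\gamma$, whose base point is $\gamma(0)$. By Lemma~\ref{lem:fundamental}, $\sem{\D t}(d)\rel R(\gamma;\sem t)$. Together with (A1), this gives the claims about definedness and validity. Lemma~\ref{lem:reify} and \eqref{eq:chain} give
\[
p_\tau(\sem{\D t}(d))=\partial(\gamma;\sem t)=\Tan\sem t(\partial\gamma).\qedhere
\]
\end{proof}

At first-order types, $e$ and $p$ are identities and every element is valid, so we recover the theorem of \cite{vakar}. Since validity is preserved, differentiated programs can be composed at higher types without inserting $e$ or $p$ between them.

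\subsection{Why an isomorphism is impossible}

The first-order theorem is stated modulo isomorphisms $\sem{\D\tau}\cong\Tan\sem\tau$. That form of the statement fails as soon as one input is a function.

\begin{proposition}
There are computations $t$ and $t'$ with $\sem t=\sem{t'}$ such that $\sem{\D t}$ and $\sem{\D t'}$ have different domains. Hence no family of total functions $q_\tau:\sem{\D\tau}\to\Tan\sem\tau$ satisfies $\sem{\D t};q_\tau=q_\Gamma;\Tan\sem t$ for all $t$.
\end{proposition}
\begin{proof}
In the context $f:\real\to\real,\ x:\real,\ y:\real$, put
\[
t=\kw{sign}(f\,x-f\,y),\qquad t'=\kw{sign}(x-y)\ \kw{to}\ z.\ t .
\]
These have the same denotation, because $t$ can be defined only if $x\ne y$. Give their translations the inputs $f(a,a')=(a',0)$, $x=(0,0)$ and $y=(0,1)$. Then $\D t$ takes the sign of $-1$ and returns. The computation $\D t'$ takes the sign of $0$ and is undefined. The proposed equation would force these two domains to agree.
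\end{proof}

\section{A Language with Nested Derivatives}

\subsection{The derivative operator}

Let $\Lang^\partial$ extend $\Lang$ with the following computation, at all closed types $\sigma$ and $\tau$:
\[
\frac{\Gamma\vdash v:\sigma\to\tau\qquad\Gamma\vdash v':T\sigma}{\Gamma\vdash\kw{diff}(v,v'):T\tau}
\qquad\qquad
\sem{\kw{diff}(v,v')}(z)=\Tan\bigl(\sem v(z)\bigr)\bigl(\sem{v'}(z)\bigr).
\]
By Theorem~\ref{thm:tangent}, this is a partial map of $z$. So the semantics extends to all of $\Lang^\partial$, including uses of $\kw{diff}$ under abstraction, under recursion, and inside functions that are themselves differentiated.

\begin{example}\label{ex:shift}
The following program is taken from \cite{confusion}. Let $\mathit{shift}=\lambda u.\lambda f.\lambda x.\,f(x+u)$. Evaluate $E=\kw{diff}(\mathit{shift},\tup{\underline0,\underline1})$ once, and put $\hat D=\lambda f.\lambda x.\,\mathsf{snd}(E\,f\,x)$. By \eqref{eq:velocity}, $\hat D$ denotes ordinary differentiation. Thus $\hat D(\hat D\,h)\,y$ denotes $h''(y)$. An implementation that creates one tag per evaluation of $\kw{diff}$ returns $0$ instead, because both uses of $\hat D$ share that tag.
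\end{example}

A recursive program can iterate $\hat D$ a number of times that depends on its input. A compiled program has finite text, so we assume that derivatives of all orders can be expressed with finitely many operations.

\begin{definition}
A \emph{closed library} is a finite set $\Omega$ of operations, containing $+$ and $*$, such that $\partial_i\op$ is straight-line code over $\Omega$ for each $\op\in\Omega$. That is, it uses only variables, constants, $\kw{return}$, sequencing and operations in $\Omega$.
\end{definition}

With the usual differentiation rules, $\{+,-,*,/,\exp,\log,\sin,\cos\}$ is a closed library. We fix a closed library $\Omega$ for the rest of the paper.

\subsection{A translation that eliminates the operator}

We define a translation $(-)^\circ$ from $\Lang^\partial$ over $\Omega$ into $\Lang$. Put
\[
\num=\mu\alpha.\,\real+\alpha\times\alpha,\qquad H=\num\to\num,
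\]
\[
\real^\circ=\num,\qquad(\sigma\to\tau)^\circ=H\times\sigma^\circ\to\tau^\circ .
\]
The translation commutes with the other type formers.

\paragraph{Numbers.}
Write $\leaf c$ and $\node(a,b)$ for the constructors of $\num$. Each $a:\num$ has a value part $a_0$ and a tangent part $a_1$, given by
\[
\node(a,b)_0=a,\qquad\node(a,b)_1=b,\qquad(\leaf c)_0=\leaf c,\qquad(\leaf c)_1=\leaf0 .
\]
We define the finitely many functions $\op^\circ$, for $\op\in\Omega$, by mutual recursion:
\[
\op^\circ(a^1,\dots,a^r)=
\begin{cases}
\leaf(\op(c^1,\dots,c^r))&\text{if }a^i=\leaf c^i\text{ for all }i,\\[2pt]
\node\bigl(\op^\circ(\vec a_0),\ \sum_ia^i_1*^\circ(\partial_i\op)^\circ(\vec a_0)\bigr)&\text{otherwise.}
\end{cases}
\]
The sum uses $+^\circ$. The code $(\partial_i\op)^\circ$ replaces constants by leaves and operations by their lifted versions. The function $\kw{sign}^\circ$ tests the leftmost leaf.

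\paragraph{Conversions.}
Put $\varepsilon=\node(\leaf0,\leaf1)$. For $k:H$, define $\wk,k^\uparrow,k^\downarrow:H$ by
\[
\wk\,a=\node(a,\leaf0),\qquad
k^\uparrow a=\node(k\,a_0,\,k\,a_1),\qquad
k^\downarrow a=a_0+^\circ\bigl(k(\varepsilon)*^\circ a_1\bigr).
\]
Here $\wk$ makes room for a new perturbation, $k^\uparrow$ applies $k$ beneath the newest perturbation, and $k^\downarrow$ substitutes $k(\varepsilon)$ for the newest perturbation.

Next, we define programs
\[
\map_\tau k:\tau^\circ\to\tau^\circ,\qquad
\zip_\tau:(T\tau)^\circ\to\tau^\circ,\qquad
\unzip_\tau:\tau^\circ\to(T\tau)^\circ .
\]
They are identities at $\kw0$ and $\kw1$, and they act componentwise at products, sums and recursive types. The other clauses are
\[
\map_\real k\,a=k\,a,\qquad\zip_\real\tup{a,b}=\node(a,b),\qquad\unzip_\real a=\tup{a_0,a_1},
\]
\begin{align*}
\map_{\sigma\to\tau}k\,F&=\lambda\tup{k',x}.\ F\tup{(k;k'),\,x},\\
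\zip_{\sigma\to\tau}G&=\lambda\tup{k,x}.\ \map_\tau k^\downarrow\bigl(\zip_\tau(G\tup{(\wk;k),\,x})\bigr),\\
\unzip_{\sigma\to\tau}F&=\lambda\tup{k,x}.\ \unzip_\tau\bigl(F\tup{k^\uparrow,\,\map_\sigma\wk\,x}\bigr).
\end{align*}
The paths from a closed type reach only finitely many types: each is a subexpression with its bound variables replaced by their recursive types. Hence these are finite mutually recursive definitions, which can be written with nested uses of $\kw{rec}$.

\paragraph{Terms.}
The translation sends $\underline c$ to $\leaf\underline c$, $\op$ to $\op^\circ$, and $\kw{sign}$ to $\kw{sign}^\circ$. In a context $y_1:\tau_1,\dots,y_r:\tau_r$, we put
\begin{align*}
(\lambda x.t)^\circ&=\lambda\tup{k,x}.\ (\map_{\tau_1}k\,y_1)\ \kw{to}\ y_1.\ \cdots\ (\map_{\tau_r}k\,y_r)\ \kw{to}\ y_r.\ t^\circ,\\
(\kw{rec}\,f.\lambda x.t)^\circ&=\kw{rec}\,f.\,(\lambda x.t)^\circ,\\
(v\,v')^\circ&=v^\circ\tup{\id,\,v'^\circ},\\
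\kw{diff}(v,v')^\circ&=\unzip_\tau\bigl(v^\circ\tup{\wk,\,\zip_\sigma v'^\circ}\bigr).
\end{align*}
In the second line, $f$ belongs to the context of $\lambda x.t$. The translation commutes with all other term formers. By induction, it sends $\Gamma\vdash t:\tau$ to a term $\Gamma^\circ\vdash t^\circ:\tau^\circ$ of $\Lang$.

\section{Logical Relations and Correct Nested AD}

We use the same names for the auxiliary programs and their denotations.

\subsection{Numbers and transitions}

We make $(-)^\circ$ into an encoding whose worlds are all the natural numbers. World $n$ has $n$ active perturbations. We write points of $\RR^{n+1}$ as $(u,s)$ and define
\begin{align*}
a\rhd_0g\quad&\text{iff}\quad a=\leaf g(0),\\
a\rhd_{n+1}g\quad&\text{iff}\quad a_0\rhd_ng(-,0)\ \text{ and }\ a_1\rhd_n\nabla_sg(-,0).
\end{align*}
In every world, $\leaf c$ represents the constant germ $c$.

The \emph{coefficients} of a germ on $\RR^n$ are its $2^n$ mixed partial derivatives at $0$ that use each variable at most once. By induction on $n$, whether $a\rhd_ng$ holds depends only on $a$ and the coefficients of $g$. When it holds, $a$ determines those coefficients, and its leftmost leaf is $g(0)$. By the Leibniz rule, the germs whose coefficients all vanish form an ideal.

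We let $(k,\phi):n\to m$ be a transition if, whenever $a\rhd_ng$, the value $k\,a$ is defined and $k\,a\rhd_m(\phi;g)$. Identities are transitions. The composite of $(k,\phi):n\to m$ and $(k',\phi'):m\to l$ is the transition $((k;k'),(\phi';\phi))$. Let $R$ be the family that Proposition~\ref{prop:relation} gives for this encoding.

\begin{lemma}\label{lem:ops}
Let $\op\in\Omega$, and let $a^i\rhd_ng^i$ for each $i$. Then $\op^\circ(\vec a)$ is defined exactly when $\op(\vec g(0))$ is. In that case, $\op^\circ(\vec a)\rhd_n\op(\vec g)$.
\end{lemma}
\begin{proof}
We use induction on $n$, for all operations together. For $n=0$, all arguments are leaves. Assume the statement for $n$. By composition, it then holds in world $n$ for straight-line code over $\Omega$.

Let $a^i\rhd_{n+1}g^i$, and put
\[
b=\op^\circ(\vec a_0),\qquad b'=\sum\nolimits_ia^i_1*^\circ(\partial_i\op)^\circ(\vec a_0).
\]
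If $\op(\vec g(0))$ is undefined, then so is $b$, and hence so is $\op^\circ(\vec a)$ in either case of its definition. Otherwise put $h=\op(\vec g)$. The hypothesis and the chain rule give $b\rhd_nh(-,0)$ and $b'\rhd_n\nabla_sh(-,0)$. It remains to see that $b$ and $b'$ are the two parts of $\op^\circ(\vec a)$. If some argument is a node, this is the definition. If all are leaves, then $\op^\circ(\vec a)=b$ is a leaf and $b'=\leaf0$.
\end{proof}

\begin{lemma}\label{lem:transitions}
Let $\mathrm{pr}(u,s)=u$.
\begin{enumerate}
\item $(\wk,\mathrm{pr}):n\to n+1$ is a transition.
\item If $(k,\phi):n\to m$ is a transition, so is $(k^\uparrow,\phi\times\id):n+1\to m+1$.
\item Let $(k,\phi):n+1\to m$ be a transition, and write $\phi=(\phi_1,\phi_2)$ with $\phi_2$ the last coordinate. Then $(k^\downarrow,\,u\mapsto(u,\phi_2u)):m+1\to m$ is a transition.
\end{enumerate}
\end{lemma}
\begin{proof}
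For (1), the germ $\mathrm{pr};g$ restricts to $g$ at $s=0$ and has zero derivative in $s$. For (2), restriction to $s=0$ and differentiation in $s$ both commute with reparametrizing $u$.

For (3), we have $\varepsilon\rhd_{n+1}s$, so $k(\varepsilon)\rhd_m\phi_2$. The number $\leaf0$ represents both $s^2$ and $0$ in world $n+1$. Hence $k(\leaf0)$ represents both $\phi_2^2$ and $0$, and all coefficients of $\phi_2^2$ vanish. Now let $a\rhd_{m+1}g$. By Taylor's theorem, there is a smooth germ $h$ with
\[
g(u,\phi_2u)=g(u,0)+\phi_2(u)\,\nabla_sg(u,0)+\phi_2(u)^2\,h(u).
\]
By Lemma~\ref{lem:ops}, $k^\downarrow a$ represents the sum of the first two terms. The third term lies in the ideal of germs with vanishing coefficients. So $k^\downarrow a$ represents the whole sum.
\end{proof}

\subsection{The type-directed programs}

\begin{lemma}\label{lem:map}
If $d\rel{R^n_\tau}\gamma$ and $(k,\phi):n\to m$ is a transition, then $\map_\tau k\,d\rel{R^m_\tau}(\phi;\gamma)$.
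\end{lemma}
\begin{proof}
The undefined case follows from (A1). Otherwise we use induction on the rank of $\gamma(0)$. At $\real$, the statement is the definition of a transition. At $\kw1$ it is trivial. At products, sums and recursive types, we apply the hypothesis to the components. At a function type, take a transition $(k',\phi'):m\to l$. The required instance of the function clause is the instance for $d\rel{R^n}\gamma$ at the composite transition.
\end{proof}

An $(n+1)$-probe $\gamma$ in $\tau$ has a velocity $\partial\gamma$ in its last coordinate, which is an $n$-probe in $T\tau$. The next lemma says that $\zip$ and $\unzip$ convert between representations of these two probes.

\begin{lemma}\label{lem:zip}
Let $\gamma$ be an $(n+1)$-probe in $\tau$.
\begin{enumerate}
\item If $d\rel{R^{n+1}_\tau}\gamma$, then $\unzip_\tau d\rel{R^n_{T\tau}}\partial\gamma$.
\item If $d\rel{R^n_{T\tau}}\partial\gamma$, then $\zip_\tau d\rel{R^{n+1}_\tau}\gamma$.
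\end{enumerate}
\end{lemma}
\begin{proof}
Let $\unzip^j$ and $\zip^j$ be the Kleene approximants of the mutually recursive definitions, with $\map$ held fixed. They have the structural clauses. Under the respective hypotheses, we prove by induction on $j$, for all types and worlds, that
\[
\unzip^jd\rel{R^n}\partial(\gamma;\kappa^j),\qquad\qquad\zip^jd\rel{R^{n+1}}(\gamma;\kappa^j).
\]
The lemma then follows from (A2), Lemma~\ref{lem:trunc} and \eqref{eq:limit}.

If $j=0$ or $d=\bot$, we use (A1). At $\real$, both statements are the definition of $\rhd_{n+1}$. At $\kw0$ and $\kw1$ they are trivial. At products, sums and recursive types, they follow componentwise, as in Lemma~\ref{lem:reify}. It remains to pass from $j$ to $j+1$ at a function type.

For (1), take $(k,\phi):n\to m$ and $x\rel{R^m}\delta$. Put $\eta(u,s)=\gamma(\phi u,s)(\delta u)$. By Lemmas~\ref{lem:transitions}(1) and~\ref{lem:map}, we have $\map\wk\,x\rel{R^{m+1}}(\mathrm{pr};\delta)$. The function clause for $d$, at the transition of Lemma~\ref{lem:transitions}(2), gives
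\[
d\tup{k^\uparrow,\,\map\wk\,x}\rel{R^{m+1}}\eta .
\]
By the induction hypothesis, $(\unzip^{j+1}d)\tup{k,x}\rel{R^m}\partial(\eta;\kappa^j)$. By \eqref{eq:velocity}, this probe is $u\mapsto\partial(\gamma;\kappa^{j+1})(\phi u)(\delta u)$, as the function clause requires.

For (2), take $(k,\phi):n+1\to m$ with $\phi=(\phi_1,\phi_2)$, and take $x\rel{R^m}\delta$. Put $\eta(u,s)=\gamma(\phi_1u,s)(\delta u)$. The composite $((\wk;k),\phi_1)$ is a transition $n\to m$. So the function clause for $d$ and \eqref{eq:velocity} give
\[
d\tup{(\wk;k),\,x}\rel{R^m}[u\mapsto(\partial\gamma)(\phi_1u)(\delta u)]=\partial\eta .
\]
By the induction hypothesis, $\zip^j(d\tup{(\wk;k),x})\rel{R^{m+1}}(\eta;\kappa^j)$. Apply Lemma~\ref{lem:map} with the transition of Lemma~\ref{lem:transitions}(3). It relates $(\zip^{j+1}d)\tup{k,x}$ in world $m$ to the probe
\[
u\mapsto\kappa^j\bigl(\eta(u,\phi_2u)\bigr)=\kappa^{j+1}\bigl(\gamma(\phi u)\bigr)(\delta u),
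\]
as required.
\end{proof}

\subsection{Correctness of the translation}

For a first-order type $\tau$, let $\iota_\tau:\sem\tau\to\sem{\tau^\circ}$ replace each real number $c$ by $\leaf c$.

\begin{theorem}[Correctness of nested AD]\label{thm:nested}
Let $\Gamma\vdash t:\tau$ be a computation of $\Lang^\partial$ whose operations lie in a closed library. Then $\sem{t^\circ}$ and $\sem t$ are related. If $\Gamma$ and $\tau$ are first-order, the following partial maps are equal:
\[
\iota_\Gamma;\sem{t^\circ}=\sem t;\iota_\tau .
\]
\end{theorem}
\begin{proof}
We prove the first claim for values and computations, by induction on typing. By (A1), it suffices to consider a defined environment $d\rel{R^n_\Gamma}\gamma$.

Constants are represented by leaves, and operations are covered by Lemma~\ref{lem:ops}. The case of $\kw{sign}$ is as in Lemma~\ref{lem:fundamental}, since the leftmost leaf is the value of the germ at $0$. Application is the function clause at the identity transition.

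For $\lambda x.t$, take $(k,\phi):n\to m$ and $d'\rel{R^m}\delta$. If $d'=\bot$, then (A1) applies. Otherwise, the translated function first replaces $d$ by $\map_\Gamma k\,d$, which is related to $\phi;\gamma$ by Lemma~\ref{lem:map}. The hypothesis for $t$, in world $m$, relates its result to $u\mapsto\sem t(\gamma(\phi u),\delta u)$. This is the function clause.

For $\kw{diff}(v,v')$, the hypotheses give $F\rel{R^n_{\sigma\to\tau}}f$ and $x\rel{R^n_{T\sigma}}\xi$, where
\[
F=\sem{v^\circ}(d),\qquad x=\sem{v'^\circ}(d),\qquad f=\gamma;\sem v,\qquad\xi=\gamma;\sem{v'}.
\]
The probe $\delta(u,s)=\lin(\xi(u),s)$ has velocity $\xi$. So Lemma~\ref{lem:zip}(2) gives $\zip_\sigma x\rel{R^{n+1}}\delta$. The function clause at $(\wk,\mathrm{pr})$ then gives
\[
F\tup{\wk,\,\zip_\sigma x}\rel{R^{n+1}}\eta,\qquad\text{where }\eta(u,s)=f(u)(\delta(u,s)).
\]
By Lemma~\ref{lem:zip}(1), the result of the translated computation is related to $\partial\eta$. By \eqref{eq:chain}, $(\partial\eta)(u)=\Tan(f(u))(\xi(u))$, which is $\sem{\kw{diff}(v,v')}(\gamma u)$.

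Lemma~\ref{lem:structural} covers all other rules, including $\kw{rec}$. This proves the first claim.

A defined $0$-probe is an element. At a first-order type, induction on rank shows that $d\rel{R^0}x$ holds exactly when $d=\iota\,x$. The second claim is therefore the first claim in world $0$, together with (A1).
\end{proof}

For any $h$ written over the library, the compiled form of Example~\ref{ex:shift} thus returns $h''(y)$, and its $n$-fold version returns $h^{(n)}(y)$. Both $\iota$ and a left inverse of it are definable in $\Lang$ by structural recursion. Hence, over a closed library, adding $\kw{diff}$ at all types defines no new partial function between first-order types.

\section{Related Work and Concluding Remarks}

\paragraph{Correctness of the macro.}
The language, the macro and the model are those of V\'ak\'ar \cite{vakar}. Relating curves to their derivatives by a logical relation goes back to Huot, Staton and V\'ak\'ar \cite{hsv20}. Lucatelli Nunes and V\'ak\'ar \cite{nv} give a simpler treatment of recursive types that also covers reverse mode. Lemma~\ref{lem:fundamental} is a local form of the fundamental lemmas in these papers. What we add is Theorem~\ref{thm:tangent} and Lemma~\ref{lem:reify}, which give the relation a geometric meaning at every type. For this language and model, they answer the question about canonical derivatives in \cite[Sec.~7.2]{hsv22}. The almost-everywhere theorems of \cite{mp,pap} allow total conditionals, which we do not treat.

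\paragraph{Derivatives at higher types.}
Dual PCF \cite{deg} is the closest precedent for Theorem~\ref{thm:main}. It has term recursion, and its maps between real and dual functions, defined up to order two, are analogues of $e$ and $p$. It also handles Lipschitz functions and exact real arithmetic, which lie outside our setting. The mutual definition of $e$ and $p$ follows the pattern of reflection and reification in normalization by evaluation \cite{nbe}.

The formula $T(\sigma\to\tau)=\sigma\to T\tau$ is familiar from synthetic differential geometry \cite{kock}, from Manzyuk's work on differential $\lambda$-categories \cite{manzyuk}, and from Ehrhard's coherent differential PCF \cite{ehrhard}. The last of these has general recursion, over a ground type of integers. Here the formula is derived from the definition of tangent vectors by curves, for spaces of partial maps and recursive types. The division into shapes and labels resembles the theory of containers \cite{containers}. Hadamard's lemma is a standard tool for tangent spaces of total function spaces; see \cite{cw} for the diffeological setting.

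\paragraph{Nested differentiation.}
Abadi and Plotkin \cite{ap} prove nested differentiation correct in a first-order language with recursion. Sherman, Michel and Carbin \cite{lambdas} interpret a tangent operator at all simple types in presheaves. Our translation of function types is modelled on the exponential of presheaves, and our numbers represent elements of the Weil algebras $\RR[\varepsilon_1,\dots,\varepsilon_n]/(\varepsilon_1^2,\dots,\varepsilon_n^2)$ of synthetic differential geometry. Trees of dual numbers appear in \cite{sp,confusion}, and our conversions play the role of the tag substitution of \cite{confusion}. Siskind and Pearlmutter \cite{sp} conjectured that the derivative operator cannot be written as a function in pure Haskell. Our translation rewrites the whole program, so it does not bear on that conjecture.

The translation converts the environment of a closure at each call, and we have not tried to bound the resulting cost. The efficiency question of \cite{confusion} is therefore left open. So is an analogue of Theorem~\ref{thm:main} for reverse mode or for total conditionals.

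\appendix

\section{Agreement with Internal Tangent Spaces}\label{app:internal}

Our definition of $\Tan$ uses tests that respect the order. We show that the resulting tangent spaces can also be obtained from the diffeology alone.

The \emph{internal tangent space} of a diffeological space at $x$ \cite{cw} is the colimit of the vector spaces $T_0U$. The colimit is taken over plots $q$ on connected open neighbourhoods $U$ of $0$ with $q(0)=x$, and over the smooth reparametrizations between them that fix $0$. Write $[q,b]$ for the image of $b\in T_0U$. It is linear in $b$, and it is zero when $q$ is constant. For a curve, put $\{\gamma\}=[\gamma,1]$. Since $[q,b]=\{s\mapsto q(sb)\}$, the classes of curves span the space.

\begin{proposition}
For every closed type $\tau$ and every $x\in\sem\tau$, the assignment $\{\gamma\}\mapsto\partial\gamma$ defines a linear isomorphism from the internal tangent space at $x$ to the elements of $\sem{T\tau}$ with base point $x$.
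\end{proposition}
\begin{proof}
By the chain rule on labels, $[q,b]\mapsto\partial[s\mapsto q(sb)]$ is linear in $b$ and compatible with reparametrization. So it defines a linear map on the colimit. The assignment $\xi\mapsto\{\lin(\xi,-)\}$ is a section of this map. The section is linear, by the two-parameter plot at the end of the proof of Theorem~\ref{thm:tangent}. It remains to show that $\{\gamma\}=\{\lin(\partial\gamma,-)\}$.

First, suppose that $\delta\le\gamma$ are plots on an interval around $0$ with $\delta(0)=\gamma(0)$. Put $Q(s,r)=\delta(s)$ if $|r|=|s|$, and $Q(s,r)=\gamma(s)$ otherwise. The path $w$ is defined on $Q$ over the open set
\[
\{(s,r,a)\mid(s,a)\in O_w(\delta)\}\ \cup\ \{(s,r,a)\mid|r|\ne|s|,\ (s,a)\in O_w(\gamma)\},
\]
and its labels are restrictions of those of $\gamma$. Conditions (S1)--(S4) hold pointwise. So $Q$ is a plot by Proposition~\ref{prop:coord}, and
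\[
\{\gamma\}=[Q,(1,0)]=\tfrac12[Q,(1,1)]+\tfrac12[Q,(1,-1)]=\{\delta\}.
\]
Now apply this to the two inequalities of Lemma~\ref{lem:hadamard}. We obtain $[K,(1,1)]=\{\gamma\}$ and $[K,(0,1)]=0$. Hence $\{\gamma\}=[K,(1,0)]=\{\lin(\partial\gamma,-)\}$.
\end{proof}

\end{document}
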